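# Submodular minimisation under $k$ congruences of any modulus $m$: guessing $(km)^{1+o(1)}$ elements suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimising a submodular function, given by a value oracle, over the members of a lattice family that satisfy $k$ congruences $|S\cap S_i|\equiv r_i \pmod m$. Nägele showed that if $m$ is a prime power, it suffices to guess $k(m-1)$ elements inside an optimal set and as many outside it.

We prove that for every modulus $m$, guessing $(km)^{1+o(1)}$ elements on each side suffices. On a ground set of size $n$, the problem thus reduces to $n^{(km)^{1+o(1)}}$ unconstrained minimisations. The exponent is almost optimal, since for fixed $k$ and $m$ every algorithm needs $\Omega(n^{k(m-1)})$ oracle calls.

We also show that whenever $m$ is not a prime power, the guessing procedure needs at least $km$ elements. This gives a negative answer to Nägele's question whether order $\ell$ suffices for an intersection of $\ell$ parity families.

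## 1 Introduction

We first recall the problem and the known algorithms, and then state our results.

### 1.1 Congruency constrained submodular minimisation

Let $V$ be a set of $n$ elements. A *lattice* on $V$ is a family $\mathcal L\subseteq 2^V$ closed under union and intersection. A function $f$ on $\mathcal L$ is *submodular* if $f(S)+f(T)\ge f(S\cap T)+f(S\cup T)$ for all $S,T\in\mathcal L$. Given a value oracle and the usual digraph encoding of $\mathcal L$, the unique minimal minimiser of $f$ can be found in polynomial time [5].

> **Generalised congruency constrained submodular minimisation (GCSM).** Given a submodular function $f\colon\mathcal L\to\mathbb Z$, sets $S_1,\dots,S_k\subseteq V$, a modulus $m\ge2$ and integers $r_1,\dots,r_k$, minimise $f$ over
> $$\mathcal F=\{S\in\mathcal L : |S\cap S_i|\equiv r_i \pmod m\text{ for all } i\in[k]\}.$$

The *partial enumeration procedure of order $d$* considers all disjoint $A,B\subseteq V$ with $|A|,|B|\le d$. For each pair it computes the minimal minimiser of $f$ over
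$$\mathcal L_{AB}=\{S\in\mathcal L: A\subseteq S\subseteq V\setminus B\},$$
if this lattice is non-empty. It returns a best computed set that lies in $\mathcal F$. This takes $O(n^{2d})$ unconstrained minimisations.

### 1.2 Prior results

Grötschel, Lovász and Schrijver [5] solved the problem for a single constraint modulo $2$. Goemans and Ramakrishnan [4] showed that order $1$ suffices for *parity families*. These include every family given by one condition $|S\cap S_i|\not\equiv r\pmod m$. The closest earlier result is from Nägele's thesis and the paper of Nägele, Sudakov and Zenklusen.

**Theorem 1.1 ([8, 10]).** *If $m$ is a prime power, the partial enumeration procedure of order $k(m-1)$ solves every GCSM problem with $k$ constraints and modulus $m$.*

The proof rules out certain intersection-closed set systems. Gopi observed that these systems exist for all other moduli (see [10]). For those moduli, the related Horn satisfiability problem has no polynomial algorithm under the exponential time hypothesis [1].

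We know of no published polynomial algorithm for GCSM with $m=6$, even for $k=1$. Cut functions are treated in [11]. Mizutani [7] proves that constant order suffices for complements of hierarchical lattices, a class incomparable with congruency constraints.

### 1.3 Our results

We remove the restriction on $m$ while keeping the order almost linear in $km$. Throughout, $\log$ denotes the binary logarithm.

**Theorem 1.2.** *For every integer $j\ge1$ there is a constant $C_j$ such that, for all $m\ge2$ and $k\ge1$, the partial enumeration procedure of any order*
$$d\ \ge\ C_j\, m\,k^{1+2/j}(\log km)^{j+6}$$
*solves every GCSM problem with $k$ constraints and modulus $m$. In particular, order $(km)^{1+o(1)}$ suffices as $km\to\infty$.*

Hence GCSM is solvable in oracle-polynomial time for all constant $k$ and $m$. It is solvable in quasi-polynomial time when $k$ and $m$ are polylogarithmic in $n$. The latter needs an order far below the number $m^k$ of residue patterns. For prime powers, Theorem 1.1 remains the sharper bound.

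We prove a version for groups. The *length* $\operatorname{len}G$ of a finite abelian group is the number of prime factors of $|G|$, counted with multiplicity. For $w\colon V\to G$, write $w(S)=\sum_{v\in S}w(v)$.

**Theorem 1.3.** *For every integer $j\ge1$ there is a constant $C'_j$ with the following property. Let $G$ be a finite abelian group of length $L\ge1$ with $mG=0$, let $w\colon V\to G$, and let $r\in G$. Then the partial enumeration procedure of any order*
$$d\ \ge\ C'_j\,m\,L^{1+2/j}(\log mL)^{j+3}$$
*minimises every submodular $f\colon\mathcal L\to\mathbb Z$ over $\{S\in\mathcal L:w(S)=r\}$.*

Theorem 1.2 is the case $G=\mathbb Z_m^k$, where $L\le k\log m$. Two lower bounds complement it.

**Proposition 1.4.** *For fixed $k$ and $m$, every deterministic or bounded-error randomised algorithm for GCSM needs $\Omega(n^{k(m-1)})$ oracle calls.*

**Theorem 1.5.** *If $m\ge2$ is not a prime power, then for every $k\ge1$ the partial enumeration procedure of order $km-1$ fails on some GCSM problem with $k$ constraints and modulus $m$.*

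So the order $k(m-1)$ suffices exactly for prime powers. A GCSM family is an intersection of $k(m-1)$ parity families. Theorem 1.5 therefore answers the open problem of [8, Chapter 6] in the negative: order $\ell$ does not always suffice for an intersection of $\ell$ parity families.

### 1.4 Organisation of the paper

Section 2 reduces Theorem 1.3 to a bound on one quantity $D(L)$. Section 3 contains the group-theoretic tools. Section 4 constructs parts of the ground set that can be added and removed at small cost. Section 5 uses them to derive and solve a recurrence for $D(L)$. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 A sufficient condition for partial enumeration

In this section we isolate a one-sided statement that implies Theorem 1.3. We also derive a form of it for chains of sets, which is needed in the induction.

Fix $m\ge2$ and $n$. In Sections 2 to 5, all ground sets have at most $n$ elements, and all groups are finite, abelian and annihilated by $m$.

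**Definition 2.1.** Let $f\colon2^V\to\mathbb R$ be submodular, and let $w\colon V\to G$ with $\operatorname{len}G\le L$.

1. A set $S$ is *feasible* if $w(S)=w(V)$.
2. $(V,f,w)$ is an *$L$-instance* if $f\ge0$ on all feasible sets.
3. A set $A$ *pins* the instance if $f\ge0$ on all supersets of $A$.

Let $D(L)$ be the least integer such that every $L$-instance is pinned by at most $D(L)$ elements.

The function $D$ is non-decreasing, $D(0)=0$, and $D(L)\le n$ because $V$ always pins. Our goal is a bound that does not involve $n$.

**Theorem 2.2.** *For all integers $j,L\ge1$, we have $D(L)\le C'_j\,mL^{1+2/j}(\log mL)^{j+3}$, where $C'_j$ depends only on $j$.*

The passage from one side to two follows [4, 8, 10].

**Lemma 2.3.** *Let $f\colon\mathcal L\to\mathbb R$ be submodular, let $w\colon V\to G$ with $\operatorname{len}G\le L$, and let $T$ minimise $f$ over $\{S\in\mathcal L:w(S)=w(T)\}$. Then there are $A\subseteq T$ and $B\subseteq V\setminus T$, each of size at most $D(L)$, such that $T$ minimises $f$ over $\mathcal L_{AB}$.*

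*Proof.* Assume $f(T)=0$, and put $M=2\max|f|$. For $S\subseteq T$, let $\bar S$ be the least member of $\mathcal L$ containing $S$, and define
$$\tilde f(S)=f(\bar S)+M|\bar S|-M|S|.$$
Since $f+M|\cdot|$ is non-decreasing and submodular on $\mathcal L$, the function $\tilde f$ is submodular. It agrees with $f$ on members of $\mathcal L$ and is non-negative elsewhere. Thus $(T,\tilde f,w)$ is an $L$-instance. A set $A$ pinning it satisfies $f(S)\ge0$ for all $S\in\mathcal L$ with $A\subseteq S\subseteq T$.

The same argument for $S\mapsto f(V\setminus S)$ gives a set $B$ with $f(S)\ge0$ for all $S\in\mathcal L$ with $T\subseteq S\subseteq V\setminus B$. For $S\in\mathcal L_{AB}$ we obtain $f(S)\ge f(S\cap T)+f(S\cup T)\ge0$. ∎

*Proof of Theorem 1.3 from Theorem 2.2.* Let $T$ minimise $g(S)=(n+1)f(S)+|S|$ over the constrained family. Then $T$ also minimises $f$ there. By Lemma 2.3, $T$ minimises $g$ over some $\mathcal L_{AB}$ with $|A|,|B|\le D(L)$. So $T$ is the minimal minimiser of $f$ over $\mathcal L_{AB}$, and the procedure computes it. ∎

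**Lemma 2.4.** *Let $f\colon 2^V\to\mathbb R$ be submodular, and let $w\colon V\to G$ vanish outside $Z\subseteq V$, where $\operatorname{len}G\le L$. Let $T_1\supseteq\dots\supseteq T_q$ be subsets of $V$, and let $b_1\le\dots\le b_q$. Suppose that $f(W)\ge-b_i$ for all $i$ and all feasible $W\supseteq T_i$. Then there is $A\subseteq Z$ with $|A|\le D(L)$ such that $f(W)\ge-b_i$ for all $i$ and all $W\supseteq T_i\cup A$.*

*Proof.* Choose $b_{q+1}\ge\max\{b_q,-\min f\}$, and put
$$f'(W)=f(W)+b_{q+1}-\sum_{i=1}^q(b_{i+1}-b_i)\,\mathbf 1[T_i\subseteq W].$$
Each indicator is supermodular, so $f'$ is submodular. We have $f'(W)=f(W)+b_i$ for the least $i$ with $T_i\subseteq W$, where $i=q+1$ if there is none. Hence $f'\ge0$ on feasible sets.

The function $X\mapsto\min\{f'(W):W\cap Z=X\}$ is submodular on $2^Z$, so it defines an $L$-instance. Any set $A$ pinning this instance has the required property. ∎

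## 3 Sparse families of subgroups

This section does not involve $f$. Section 3.1 collects facts on subset sums. Section 3.2 selects a few elements that serve a whole sequence of closure operators at once.

Let $\operatorname{len}G\le L$, where $L\ge1$, and put
$$t=\lceil 2m\ln(mL)\rceil,\qquad h=\lfloor\log L\rfloor+1,\qquad p=2th^2L.$$

### 3.1 Cores and subset sums

**Theorem 3.1 (Lev, Muzychuk and Pinchasi [6]).** *Let $K$ be a non-trivial finite abelian group of exponent $e$, and let $B_1,\dots,B_s$ be generating subsets, where $s>2e\ln\log|K|$. Then every element of $K$ is a subset sum of the multiset union of $B_1,\dots,B_s$.*

Since $\log|G|<mL$, the condition on $s$ holds for every non-trivial subgroup of $G$ once $s\ge t$.

A family $(R_i)$ of subgroups is *$s$-sparse* if every subgroup $H$ contains at most $s\operatorname{len}H$ of its members. If equality holds, $H$ is *tight*. These terms apply to a family of group elements through the cyclic subgroups they generate. Sparse families form the matroid induced by a submodular function, and parts (i) and (ii) below are standard in that setting [2].

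**Lemma 3.2.** *Let $(R_i)$ be $s$-sparse, for an integer $s\ge1$.*

(i) *There is a largest tight subgroup $K$, called the* core*. Appending a subgroup $R$ preserves $s$-sparsity if and only if $R\not\subseteq K$.*

(ii) *If $R_i\subseteq Q_1+\dots+Q_a$ for subgroups $Q_b$, then $R_i$ can be replaced by some $Q_b$ so that the family stays $s$-sparse.*

(iii) *Suppose that $s\ge t$, that all $R_i$ lie in $G$, and that $X_i$ generates $R_i$. Then every element of $K$ is a sum $\sum_{i:R_i\subseteq K}x_i$ with $x_i\in X_i\cup\{0\}$.*

*Proof.* (i) On the lattice of subgroups, length is modular, and the number of members contained in a subgroup is supermodular. So sums of tight subgroups are tight. The subgroup $\{0\}$ is tight as well. Appending $R$ destroys sparsity exactly when a tight subgroup contains $R$.

(ii) Delete $R_i$. By (i), the core of the remaining family does not contain $R_i$. So it fails to contain some $Q_b$, which can be appended.

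(iii) Assume $K\ne\{0\}$, and keep only the $s\operatorname{len}K$ members contained in $K$. Their direct powers $R_i^s$ form a $1$-sparse family in $K^s$. By (ii), we may replace each $R_i^s$ by a vector that has some $x_i\in X_i$ in one coordinate and zeros elsewhere.

These vectors form a $1$-sparse family of size $\operatorname{len}K^s$, so they generate $K^s$. Thus the $x_i$ split into $s$ families, each generating $K$. Now apply Theorem 3.1. ∎

**Corollary 3.3.** *A family of elements of $G$ with no non-empty zero-sum subfamily has at most $tL$ members.*

*Proof.* A maximal $t$-sparse subfamily has at most $tL$ members. Any further member $g$ lies in its core. By Lemma 3.2(iii), $-g$ is then a subset sum of the subfamily, which is a contradiction. ∎

### 3.2 Nested closure operators

A *closure operator* is an extensive, monotone and idempotent map on the subsets of a set.

**Proposition 3.4.** *Let $w\colon U\to G$, and let $\mathcal C$ be a family of disjoint non-empty subsets of $U$, called* cells*. Let $\kappa_1,\dots,\kappa_q$ be closure operators on $U$ with $\kappa_{a+1}(X)\subseteq\kappa_a(X)$ for all $a$ and $X$. Then there are $\mathcal C'\subseteq\mathcal C$ and $A\subseteq\bigcup\mathcal C'$, both of size at most $p$, with the following property.*

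*Let $H=\langle w(C):C\in\mathcal C\setminus\mathcal C'\rangle$. For all $a\in[q]$ and $g\in H$, there are distinct cells $C_1,\dots,C_u\in\mathcal C'$, elements $v_i\in A\cap C_i$, $\kappa_a$-closed sets $Y_i$, and a set $I\subseteq[u]$ such that*
$$\kappa_a(\{v_1,\dots,v_{i-1}\})\subseteq Y_i\subseteq\kappa_a(\{v_1,\dots,v_i\})\quad\text{for all }i,\qquad \sum_{i\in I}w(Y_i\cap C_i)=g.$$

*Proof.* We use $h$ *layers*, each consisting of $2t$ initially empty *rows*. A row holds *tokens*, which are non-empty subsets of cells. Each cell has at most one token, and the weights of the tokens in a row are kept $1$-sparse.

A cell belongs to the layer of its token, or to layer $h+1$ if it has none. The cells with tokens are listed as $C_1,C_2,\dots$, in the order in which they first received one.

There are $q$ phases. In phase $a$, write $\kappa=\kappa_a$ and $F_0=\kappa(\emptyset)$. To *treat* $C_i$ means the following.

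- Partition $C_i$ into *classes* according to the value of $\kappa(F_{i-1}\cup\{v\})$.
- Shrink the token of $C_i$ to a single class, keeping its row $1$-sparse.
- Let $F_i$ be the $\kappa$-closure of the union of $F_{i-1}$ and this class.

The *parts* of $C_i$ are its classes that lie in $F_i$. The only part of a cell without a token is the cell itself.

A phase first treats all listed cells in order. It then performs *moves* for as long as possible. A move takes a part of some cell whose weight can be appended to a row in a lower-numbered layer than that of the cell. It discards the cell's token, if any, and places the part in that row as a new token. A cell receiving its first token is added to the end of the list and treated at once. Moves do not alter the sets $F_i$ already defined.

**Step 1: The process is well defined.** By Lemma 3.2(ii), it suffices that a token is a union of classes whenever its cell is treated. This is clear for a first token.

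Otherwise, the token is a part from the previous phase. Suppose inductively that the new $F_{i-1}$ is contained in the old one, which holds for $i=1$. Then the new classes of $C_i$ refine the old classes, so the token is a union of new classes. The token also lies in the old $F_i$, so the new $F_i$ is contained in the old one.

**Step 2: The choice of $\mathcal C'$ and $A$.** Let $\mathcal C'$ consist of the cells that ever receive a token. A row holds at most $L$ tokens, so $|\mathcal C'|\le2thL$. Each cell moves at most $h$ times, so at most $p$ tokens are created.

A token only shrinks during its lifetime. Let $A$ contain one element from the last version of each token. Then, in every phase, the class chosen when treating $C_i$ contains some $v_i\in A$. Consequently $F_i=\kappa(\{v_1,\dots,v_i\})$.

**Step 3: At the end of each phase, $H$ lies in a core.** For a cell $C$, let $R(C)$ be the subgroup generated by the weights of its parts. Take a maximal $t$-sparse subfamily of the subgroups $R(C_i)$ of the listed cells, and let $K$ be its core.

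Let $U_\ell$ be the sum of the $R(C)$ over all cells in layers $\ell,\dots,h+1$, and put $e_\ell=\operatorname{len}((U_\ell+K)/K)$. For $\ell\le h$, we count the cells $C$ in layer $\ell$ with $R(C)\not\subseteq K$ in two ways.

By maximality, all their subgroups belong to the chosen subfamily, and they lie in $U_\ell+K$. As $K$ is tight, there are at most $te_\ell$ of them.

On the other hand, no move is possible. So the core $K'$ of any row in layer $\ell$ contains $U_{\ell+1}$. Exactly $\operatorname{len}K'$ tokens of this row have their weight in $K'$, and at most $\operatorname{len}(K'\cap K)$ of these have it in $K$. Hence at least $\operatorname{len}((K'+K)/K)\ge e_{\ell+1}$ tokens of the row have their weight outside $K$. Tokens are parts, so the count is at least $2te_{\ell+1}$.

It follows that $e_{h+1}\le2^{-h}L<1$, and so $H\subseteq U_{h+1}\subseteq K$.

**Step 4: Conclusion.** Let $X_i$ be the set of weights $w(Y\cap C_i)$ over all closed sets $Y$ with $F_{i-1}\subseteq Y\subseteq F_i$. Each such $Y\cap C_i$ is a union of parts.

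For $v$ in a part, $\kappa(F_{i-1}\cup\{v\})\cap C_i$ consists of that part and of parts with strictly smaller closure. By induction, $X_i$ generates $R(C_i)$. Lemma 3.2(iii) now gives the required representation of $g$. ∎

## 4 Flats and pools

We return to submodular functions. Section 4.1 associates a closure operator with an instance, and Section 4.2 introduces pools of cells. Section 4.3 shows that either a large pool exists or the group can be made smaller.

Fix an $L$-instance $(V,f,w)$. Lowering $f(V)$ to $0$ preserves submodularity, and a set pinning the new instance pins the old one. We therefore assume $f(V)=0$.

We often use that a non-negative submodular function $\psi$ satisfies
$$\max\{\psi(X\cup Y),\ \psi(X\cap Y)\}\le\psi(X)+\psi(Y).\tag{1}$$

### 4.1 Flats and ideals

The *gap* of $S\subseteq V$ is
$$\gamma(S)=-\min\{f(W):W\supseteq S\}.$$
It is non-negative and non-increasing, and $A$ pins the instance exactly when $\gamma(A)=0$.

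Let $\operatorname{cl}(S)$ be the minimal set attaining this minimum. By submodularity, $\operatorname{cl}$ is a closure operator. Its closed sets are called *flats*. A flat $F$ satisfies $f(F)=-\gamma(F)$. Also, $\gamma(\operatorname{cl}(S)\cup A)=\gamma(S\cup A)$ for all $S$ and $A$.

Fix a flat $F$. The elements $v\notin F$ fall into *blocks* according to the value of $\operatorname{cl}(F\cup\{v\})$. The blocks are ordered by inclusion of these closures. An *ideal* is the union of $F$ and a downward closed family of blocks. Every flat containing $F$ is an ideal.

The next argument is of the kind used for group-constrained lattice feasibility in [9].

**Lemma 4.1.** *Let $I\subseteq I'$ be ideals with $I'$ feasible. Then some feasible ideal contained in $I'$ is the union of $I$ and at most $tL$ flats of the form $\operatorname{cl}(F\cup\{v\})$.*

*Proof.* Take a minimal feasible ideal between $I$ and $I'$. Removing any of its maximal blocks outside $I$ leaves an ideal containing $I$. So the weights of these blocks have no non-empty zero-sum subfamily, and Corollary 3.3 applies. ∎

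**Lemma 4.2.** *If $\gamma(S)>0$, then $\gamma(S\cup\{v\})\le(1-\frac1{tL})\gamma(S)$ for some $v\in V$.*

*Proof.* Let $F=\operatorname{cl}(S)$. Apply Lemma 4.1 with $I=F$ and $I'=V$, obtaining a feasible set $Z$ and at most $tL$ elements $v_i$. The function $f-f(F)$ is non-negative on supersets of $F$. So (1) gives
$$\gamma(S)\le f(Z)-f(F)\le\sum_i\bigl(\gamma(S)-\gamma(S\cup\{v_i\})\bigr).\qquad∎$$

### 4.2 Pools

A *pool* consists of a feasible set $Z$ and a family $\mathcal C$ of disjoint non-empty subsets of $V\setminus Z$, its cells. Write $P=\bigcup\mathcal C$ and
$$\varphi(X)=f(Z\cup X)+\gamma(Z)\qquad(X\subseteq P).$$
The function $\varphi$ is non-negative and submodular. The pool has *cost $c$* if $\varphi\le c$ on every union of cells, including the empty one.

**Lemma 4.3.** *A pool of cost $c$ has the following properties.*

(i) *$f(W\cap(Z\cup X))\le f(W)+\varphi(X)$ for all $W\subseteq V$ and $X\subseteq P$.*

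(ii) *If $M$ is a union of cells, $Y\subseteq V$ and $S\subseteq Y\cap(Z\cup(P\setminus M))$, then $\varphi(Y\cap M)\le f(Y)+\gamma(S)+2c$.*

*Proof.* Part (i) follows from submodularity and $f(W\cup Z\cup X)\ge-\gamma(Z)$.

For (ii), let $W=Y\cup Z\cup(P\setminus M)$. Submodularity for $Y$ and $Z\cup(P\setminus M)$ gives
$$f(W)\le f(Y)+c-\gamma(Z)+\gamma(S).$$
Part (i) with $X=M$ gives $f(Z\cup(Y\cap M))\le f(W)+c$. Combining the two proves (ii). ∎

### 4.3 A dichotomy

**Lemma 4.4.** *Let $s\ge t$ and $1\le\lambda\le L$ be integers. Every flat $F$ has at least one of the following properties.*

(a) *There is a set $A$ with $|A|\le sL+D(L-\lambda)$ and $\gamma(F\cup A)=0$.*

(b) *There is a pool of cost $2(sL)^2\gamma(F)$ with at least $s(L-\lambda+1)-tL$ cells, whose weights form an $s$-sparse family.*

*Proof.* We build a family $\mathcal B$ of blocks greedily. A block is a *candidate* if it is not equal to or below a chosen block, and if appending its weight keeps the chosen weights $s$-sparse. As long as candidates exist, choose a maximal one.

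The set of candidates only shrinks, so $\mathcal B$ is an antichain. It has at most $sL$ members. Let $K$ be the core of their weights, and let $I$ be the least ideal containing them. Every block outside $I$ has its weight in $K$.

*Case 1: $\operatorname{len}K\le L-\lambda$.* Take the blocks outside $I$ as a new ground set, with the function $\mathcal X\mapsto f(I\cup\bigcup\mathcal X)$. This is an $(L-\lambda)$-instance, so it is pinned by at most $D(L-\lambda)$ blocks.

Let $A$ contain one element of each of these blocks and of each block in $\mathcal B$. The flat $\operatorname{cl}(F\cup A)$ is an ideal containing $I$ and the pinning blocks. Its value is therefore non-negative, which proves (a).

*Case 2: $\operatorname{len}K\ge L-\lambda+1$.* Exactly $s\operatorname{len}K$ blocks of $\mathcal B$ have their weight in $K$. Removing them from $I$ leaves an ideal $I_0$ with $w(V)-w(I_0)\in K$.

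By Lemma 3.2(iii), putting some of them back yields a feasible ideal $I'$. By Corollary 3.3, at most $tL$ are needed. Let $b_1,\dots,b_N$ be those not put back. Then $s(L-\lambda+1)-tL\le N\le sL$.

Put $Y_i=\operatorname{cl}(F\cup b_i)$. Since $\mathcal B$ is an antichain, $Y_i\subseteq I_0\cup b_i$. So the pairwise intersections of the $Y_i$ are flats contained in $I'$. By Lemma 4.1, some feasible ideal $Z\subseteq I'$ is the union of $F$, these intersections, and at most $tL$ further flats containing $F$.

The sets $Y_i\setminus Z$ are disjoint, and $b_i\subseteq Y_i\setminus Z$. By induction along the order of blocks, $w(b_i)$ lies in the subgroup generated by the weights of the sets
$$\operatorname{cl}(F\cup\{v\})\setminus Z,\qquad v\in Y_i\setminus Z.$$
By Lemma 3.2(ii), we can choose one such set $C_i$ for each $i$ so that the weights $w(C_i)$ are $s$-sparse. These are our cells.

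The union of $Z$ with any cells is a union of $F$ and at most $N^2+tL\le2(sL)^2$ flats containing $F$. On each of these flats, $f-f(F)\le\gamma(F)$. Since $\gamma(Z)\le\gamma(F)$, inequality (1) gives the cost claimed in (b). ∎

## 5 A solution for arbitrary moduli

We now prove Theorem 2.2. Section 5.1 shows that a pool lets us reduce the gap to a multiple of its cost, using instances over small quotient groups. Section 5.2 combines this with Lemma 4.4.

Put
$$Q=(D(L)+1)^2,\qquad J=\lceil\log 2Q\rceil,\qquad\beta=2J+2.$$
The unknown $D(L)$ will enter its own bound through $\beta$, but only logarithmically.

### 5.1 Reducing the gap with a pool

**Proposition 5.1.** *Consider a pool of cost $c$. Suppose that whenever at most $\beta p$ cells are deleted, the weights of the remaining cells generate a subgroup $H$ with $\operatorname{len}(G/H)\le\mu$. Then there is a set $A$ with $|A|\le\beta(p+D(\mu))$ and $\gamma(A)\le6pc$.*

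Let $\Theta$ consist of $c$ and all values of $\varphi$ larger than $c$. For $\theta\in\Theta$, let $\mathcal L_\theta$ be the lattice generated by the sets $X\subseteq P$ with $\varphi(X)\le\theta$. It contains all unions of cells.

**Lemma 5.2.** *If $X^*\in\mathcal L_\theta$ and $X^*\subseteq W$, then some $X\subseteq P$ satisfies $w(W\cap X)=w(X^*)$ and $\varphi(X)\le Q\theta$.*

*Proof.* Let $T$ minimise $\varphi$ over the sets $X\in\mathcal L_\theta$ with $w(W\cap X)=w(X^*)$. Apply Lemma 2.3, with the weights outside $W$ set to zero. It gives sets $A$ and $B$ of size at most $D(L)$ such that $T$ minimises $\varphi$ over $(\mathcal L_\theta)_{AB}$.

For $a\in A$ and $b\in B$, some generator $X_{ab}$ of $\mathcal L_\theta$ contains $a$ but not $b$. Otherwise every member containing $a$ would contain $b$, and $T$ does not.

The set $\bigcup_{a}\bigcap_{b}X_{ab}$ lies in $(\mathcal L_\theta)_{AB}$, where an empty intersection means $P$. By (1), its $\varphi$-value is at most $Q\theta$. Hence $\varphi(T)\le Q\theta$. ∎

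*Proof of Proposition 5.1.* The construction has $\beta$ *stages*. A stage applies Proposition 3.4 to the cells not used so far, with closure operators $\kappa_\theta$ listed by increasing $\theta\in\Theta$. It obtains cells $\mathcal C'$, which become *used*, a set $A_0$, and a subgroup $H$. At most $\beta p$ cells are ever used, so $\operatorname{len}(G/H)\le\mu$.

Call $W\subseteq V$ *admissible* if
$$g(W):=w(V)-w(W\cap Z)\in H.$$
Define $w'\colon V\to G/H$ as $w$ modulo $H$ on $Z$ and as zero elsewhere. Since $w(Z)=w(V)$, the admissible sets are exactly the sets feasible for $w'$.

The stage ends by applying Lemma 2.4 to $w'$, which gives a set $A_1\subseteq Z$. Its *output* is $A_0\cup A_1$, of size at most $p+D(\mu)$.

To verify the hypothesis of Lemma 2.4, we use the implication
$$X\subseteq P,\quad w(W\cap X)=g(W)\quad\Longrightarrow\quad f(W)\ge-\varphi(X).\tag{2}$$
It holds by Lemma 4.3(i), because $W\cap(Z\cup X)$ is then feasible for $w$.

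A *chain* is a family of sets $(E_\theta)_{\theta\in\Theta}$ that decreases as $\theta$ increases.

**Claim 1.** *One stage can produce a chain with $\gamma(E_\theta)\le Q\theta$ for all $\theta$, and with the following properties. If $M$ is the union of the cells used in the stage, then $E_\theta\subseteq Z\cup M$. If $Y$ contains the output and $\varphi(Y\cap M)\le\theta$, then $E_\theta\subseteq Y$.*

*Proof of Claim 1.* For $X\subseteq P$, let $\kappa_\theta(X)$ be the least member of $\mathcal L_\theta$ containing $X$. Let $W\supseteq\kappa_\theta(A_0)$ be admissible.

Proposition 3.4 gives a set $X^*=\bigcup_{i\in I}(Y_i\cap C_i)$ of weight $g(W)$. It belongs to $\mathcal L_\theta$ and lies in $W$. By Lemma 5.2 and (2), $f(W)\ge-Q\theta$.

Lemma 2.4 now yields $A_1$ such that $E_\theta=\kappa_\theta(A_0)\cup A_1$ has gap at most $Q\theta$ for every $\theta$.

Since $A_0\subseteq M\in\mathcal L_\theta$, we have $\kappa_\theta(A_0)\subseteq M$. Likewise, if $A_0\subseteq Y$ and $\varphi(Y\cap M)\le\theta$, then $\kappa_\theta(A_0)\subseteq Y\cap M$. □

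**Claim 2.** *Let $(E_\theta)$ be a chain inside the union of $Z$ and the cells used so far. One stage can produce an output $A'$ with*
$$\gamma(E_\theta\cup A')\le\tfrac12\gamma(E_\theta)+pc\qquad\text{for all }\theta\in\Theta.$$

*Proof of Claim 2.* Use $\kappa_\theta(X)=\operatorname{cl}(E_\theta\cup X)$. Let $W\supseteq\kappa_\theta(A_0)$ be admissible, and take $C_i,v_i,Y_i,I$ from Proposition 3.4 for the element $g(W)$.

Write $\gamma_i=\gamma(E_\theta\cup\{v_1,\dots,v_i\})$. The set $Y_i$ is a flat inside $\kappa_\theta(\{v_1,\dots,v_i\})$, so $f(Y_i)\le-\gamma_i$. The set $E_\theta\cup\{v_1,\dots,v_{i-1}\}$ lies in $Y_i\cap(Z\cup(P\setminus C_i))$. Hence Lemma 4.3(ii) gives
$$\varphi(Y_i\cap C_i)\le\gamma_{i-1}-\gamma_i+2c.$$

The differences $\gamma_{i-1}-\gamma_i$ are non-negative and telescope. The set $X=\bigcup_{i\in I}(Y_i\cap C_i)$ lies in $W$ and has weight $g(W)$. By (1) and (2), using $\varphi(\emptyset)\le c$ if $I$ is empty,
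$$f(W)\ge-\gamma(E_\theta)+\gamma(E_\theta\cup A_0)-2pc.$$

We also have $f(W)\ge-\gamma(E_\theta\cup A_0)$. Averaging the two bounds gives $f(W)\ge-\frac12\gamma(E_\theta)-pc$. Since $\gamma(E_\theta)$ is non-decreasing in $\theta$, Lemma 2.4 applies to the sets $\kappa_\theta(A_0)$ and proves the claim. □

Apply Claim 1 once and then Claim 2 a total of $J$ times, each time adding the output to all sets of the chain. Repeat this whole sequence on unused cells. For $a=1,2$, we obtain a chain $(E^a_\theta)$ with
$$\gamma(E^a_\theta)\le\tfrac12\theta+2pc.\tag{3}$$
Let $M_a$ be the set $M$ of Claim 1 in the $a$-th sequence. The two sequences use different cells, so $E^a_\theta\subseteq Z\cup(P\setminus M_{3-a})$.

Let $A$ be the union of all $\beta$ outputs, let $Y=\operatorname{cl}(A)$, and put
$$\theta=\max\{c,\ \varphi(Y\cap M_1),\ \varphi(Y\cap M_2)\}\in\Theta.$$
By Claim 1, $Y$ contains both $E^1_\theta$ and $E^2_\theta$.

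If $\theta>c$, then $\theta=\varphi(Y\cap M_a)$ for some $a$. Lemma 4.3(ii) with $S=E^{3-a}_\theta$, together with $f(Y)\le0$ and (3), gives
$$\theta\le\tfrac12\theta+2pc+2c.$$
So $\theta\le8pc$ in all cases. By (3), $\gamma(A)=\gamma(Y)\le\gamma(E^1_\theta)\le6pc$. ∎

### 5.2 The recurrence

**Lemma 5.3.** *Let $1\le\lambda\le L$ be an integer, and put $\mu=\min\{L,2\lambda-2\}$ and $s=\lfloor(tL+\beta p)/\lambda\rfloor+1$. Then*
$$D(L)\le D(L-\lambda)+\beta D(\mu)+\beta p+sL+tL\ln(12ps^2L^2)+1.$$

*Proof.* Note that $s\ge t$. If $\operatorname{cl}(\emptyset)$ has property (a) of Lemma 4.4, we are done. Otherwise, choose a flat with property (b) whose gap $\delta$ is as small as possible, and take its pool.

After deleting at most $\beta p$ cells, more than $s(L-2\lambda+1)$ cells remain. By sparsity, their weights generate a subgroup of length at least $L-2\lambda+2$. The quotient therefore has length at most $\mu$.

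Proposition 5.1 gives a set of at most $\beta(p+D(\mu))$ elements with gap at most $12ps^2L^2\delta$. By Lemma 4.2, at most $tL\ln(12ps^2L^2)+1$ further elements make the gap zero or smaller than $\delta$.

In the second case, the closure of the chosen elements does not have property (b), so it has property (a). Then at most $sL+D(L-\lambda)$ further elements make the gap zero. ∎

*Proof of Theorem 2.2.* Fix $L_0\ge1$, and put $\Lambda=\log\bigl(mL_0(D(L_0)+1)\bigr)$. For $1\le L\le L_0$ we have, with absolute constants,
$$t=O(m\Lambda),\qquad \beta=O(\Lambda),\qquad \beta p=O(mL\Lambda^4),\qquad s=O(m\Lambda^4L/\lambda).$$
Lemma 5.3 therefore reads
$$D(L)\le D(L-\lambda)+O\bigl(\Lambda D(\mu)+m\Lambda^4L^2/\lambda\bigr).$$

Iterate this at most $2L/\lambda$ times, with a shorter last step if necessary. For an absolute constant $\alpha$, we get
$$D(L)\le\alpha\Lambda\,\frac L\lambda\,D(\min\{L,2\lambda-2\})+\alpha\Lambda^4\,\frac{mL^3}{\lambda^2}.\tag{4}$$

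We claim that there are constants $\alpha_j$, depending only on $j$, with
$$D(L)\le\alpha_j\Lambda^{j+3}mL^{1+2/j}\qquad\text{for all }L\le L_0.\tag{5}$$
For $j=1$, take $\lambda=1$ in (4) and use $D(0)=0$.

To pass from $j$ to $j+1$, take $\lambda=\lceil L^{j/(j+1)}\rceil$. The first term of (4) is $O_j(\Lambda^{j+4}mL\lambda^{2/j})$. Both $L\lambda^{2/j}$ and $L^3/\lambda^2$ are $O(L^{1+2/(j+1)})$. This proves (5).

Finally, take $L=L_0$. If $D(L)\le mL$, the theorem holds. Otherwise $\Lambda=O(\log D(L))$, and (5) gives
$$D(L)/(\log D(L))^{j+3}=O_j(mL^3).$$
Hence $\Lambda=O_j(\log mL)$. Substituting this into (5) completes the proof. No constant depends on $m$ or $n$. ∎

## 6 Lower bounds

We first bound the number of oracle calls of an arbitrary algorithm. We then show that the exact order of Theorem 1.1 is special to prime powers.

### 6.1 Oracle calls

We hide a single set, as in the lower bounds of Svitkina and Fleischer [12].

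*Proof of Proposition 1.4.* Take disjoint sets $S_1,\dots,S_k$ of size $\lfloor n/k\rfloor$. Let $r_i=m-1$ for all $i$, and put $e=k(m-1)$. Every set in $\mathcal F$ has at least $e$ elements, and $N=\binom{\lfloor n/k\rfloor}{m-1}^k$ of them have exactly $e$.

Choose one of these, $T$, uniformly at random, and define on $2^V$
$$f(S)=2\min\{|S|,e\}-\mathbf 1[S=T].$$
The first term has slack at least $2$ in the submodular inequality for $T$ and any set incomparable with $T$. So $f$ is submodular, and $T$ is the unique optimum.

The oracle's answers do not depend on $T$ until $T$ is queried. An algorithm making $u$ calls thus succeeds with probability at most $(u+1)/N$. ∎

### 6.2 The order for moduli that are not prime powers

**Theorem 6.1 (Glock, Kühn, Lo and Osthus [3]).** *Let $\Gamma$ be a $q$-uniform hypergraph with at least one edge. For $0\le i<q$, let $g_i$ be the greatest common divisor, over all $i$-sets of vertices, of the number of edges containing the set. If $n$ is large enough and $g_i$ divides $\binom{n-i}{q-i}$ for all $i$, then the $q$-subsets of $[n]$ can be partitioned into copies of $\Gamma$.*

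**Lemma 6.2.** *Suppose that $m\ge2$ is not a prime power, and let $q=m-1$. For some $n\equiv q\pmod m$ there is a family of proper subsets of $[n]$, called* lines*, such that every $q$-set lies in exactly one line. Every line has more than $q$ elements, and no line has size congruent to $q$ modulo $m$.*

*Proof.* For a prime $\pi\mid m$, let $c_\pi>1$ be the product of the other prime divisors of $m$. Choose a multiple $b_\pi>q$ of $c_\pi$ that is congruent to $q$ modulo a power of $\pi$ exceeding $q$.

Then $b_\pi\not\equiv q\pmod m$, because $q$ is coprime to $m$. By Lucas's theorem, $\binom{b_\pi-i}{q-i}\equiv1\pmod\pi$ for $0\le i<q$.

Let $\Gamma$ be the disjoint union, over all $\pi$, of $c_\pi$ complete $q$-uniform hypergraphs on $b_\pi$ vertices. For $i\ge1$, no $\pi$ divides $g_i$. Moreover, $g_0\equiv c_\pi\not\equiv0\pmod\pi$. So $g=g_0\cdots g_{q-1}$ is coprime to $m$.

Choose a large $n$ with $n\equiv q\pmod m$ and $n\equiv q-1\pmod{g^{q+1}}$. Then $g^{q+1}$ divides $(q-i)!\binom{n-i}{q-i}$. No prime divides $(q-i)!$ more than $q$ times, so $g$ divides $\binom{n-i}{q-i}$.

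Apply Theorem 6.1, and let the lines be the vertex sets of the components of the copies of $\Gamma$. ∎

*Proof of Theorem 1.5.* Take the lines of Lemma 6.2 and put $M=3n+2$. For $S\subseteq[n]$, define
$$f(S)=\begin{cases}-M^{q-|S|}&\text{if }|S|<q,\\ -1&\text{if $S$ is a line},\\ 1&\text{if $|S|\ge q$ and $S$ is a proper subset of a line},\\ 3(n-|S|)&\text{if $S$ lies in no line.}\end{cases}$$

To check submodularity, let $S$ and $T$ be incomparable, and put $i=|S\cap T|$. If $i<q$, then
$$f(S)+f(T)\ge-2M^{q-i-1}\ge-M^{q-i}+3n\ge f(S\cap T)+f(S\cup T).$$
If $i\ge q$, there are three cases.

- Both sets lie in lines. Then they are proper subsets of the same line. So $f(S)=f(T)=f(S\cap T)=1\ge f(S\cup T)$.
- Only one of them, say $S$, lies in a line. Then $f(S)\ge-1$, $f(S\cap T)=1$ and $f(S\cup T)\le f(T)-3$.
- Neither lies in a line. Then the inequality follows from $f(S\cap T)\le3(n-i)$.

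Among the sets of size congruent to $q$ modulo $m$, the set $[n]$ has value $0$ and all others have positive value.

Now let $V$ be the union of $k$ disjoint copies $S_1,\dots,S_k$ of $[n]$. Take the sum of the $k$ copies of $f$, and require $|S\cap S_i|\equiv q\pmod m$ for all $i$. The unique optimum is $V$.

A set $A$ with $|A|<km$ has at most $q$ elements in some copy, and these lie in a line. Replacing that copy by the line gives a superset of $A$ of value $-1$. So $V$ minimises the sum over none of the lattices $\mathcal L_{AB}$ considered, and the procedure of order $km-1$ never computes it. ∎

## 7 Conclusion

For prime powers $m$, order $k(m-1)$ suffices for GCSM [8, 10]. For every other modulus, we have shown that the least sufficient order lies between $km$ and $(km)^{1+o(1)}$. Composite moduli thus do require a larger order, but only by a subpolynomial factor.

Our upper bound loses more than logarithmic factors in one place: each use of Proposition 5.1 pins $\beta$ instances over quotient groups. We have not been able to avoid this.

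**Open Problem.** Is there an absolute constant $C$ such that the partial enumeration procedure of order $Ckm$ solves every GCSM problem with $k$ constraints and modulus $m$?
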